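# An Explosion Threshold for Sparse Dropout in Two-Layer ReLU Networks in the Mean-Field Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chizat, Marion and Yesbay (2025) classified the large-width limits of dropout on two-layer networks with bounded smooth units, and suggested that these assumptions could be relaxed, for instance to ReLU networks. We determine how far this is possible in their continuous-time jump phase. For bounded units, the jump limit holds as soon as the mean number $s$ of neurons kept at each step diverges. For ReLU and leaky ReLU units, we find a new transition when the width $n$ is of order $s^{\Theta(\log\log s)}$. Below it, the jump limit holds. Above it, training explodes instantly and with high probability, even for arbitrarily small effective learning rates and a bounded initialization. For ReLU, the neurons then escape to infinity as soon as they are updated, and the limit equation becomes $\partial_t\rho=-\rho/\alpha$. Masking only the gradients gives the jump limit on both sides, so the transition also marks where this technique stops being equivalent to dropout. The lower bound combines a construction of rare events with an epidemic argument.

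## 1 Introduction

Dropout (Srivastava et al., 2014) trains a neural network by computing each gradient on a random subnetwork. It thus has two effects: it perturbs the forward pass, and it restricts the update to a random set of neurons. Large-width limits help to tell which of the two matters.

Chizat, Marion and Yesbay (2025), hereafter CMY, computed these limits for two-layer networks in the mean-field scaling. For width $n$, keep rate $q_n$ and learning rate $\tau_n$, their phase diagram is governed by

$$\alpha_n=\tau_n/q_n,\qquad s=nq_n,$$

the effective learning rate and the mean number of active neurons (they write $\beta_n=1/s$). When $\tau_n\to0$, $\alpha_n\to\alpha>0$ and $s\to\infty$, the perturbation of the forward pass disappears. Each neuron then takes gradient steps of size $\alpha$ at the times of a Poisson clock. Maass and Chizat (2026) proved that the forward perturbation also disappears in large ResNets with a fixed keep rate, and asked about sparse regimes.

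Both works assume globally Lipschitz units with Lipschitz derivatives, which excludes the usual unit $a\,\sigma(b\cdot z)$. CMY expect that more technical proofs could relax their assumptions, and point to the mean-field theory of ReLU networks without dropout (Chizat and Bach, 2020; Wojtowytsch, 2020). We show that there is an obstruction, and we locate it.

The closest earlier phenomena come from numerical analysis. Hutzenthaler, Jentzen and Kloeden (2011) proved that the moments of Euler schemes with superlinear coefficients diverge, because of doubly exponential growth on rare events. We use this mechanism in one step of our proof. For mean-field systems, dos Reis, Engelhardt and Smith (2022) observed in simulations that one diverging particle can corrupt the others. Here the limit equation has jumps of only linear growth and is well posed. The failure nevertheless has probability tending to one and affects the bulk of the particles. To our knowledge, neither side of the threshold below was known.

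**Contributions.** Our main result (Theorem 1 in Section 3) concerns ReLU and leaky ReLU networks in the jump phase, with $\alpha$ small.

- If $n\le s^{(\log\log s)/8}$, dropout converges to the jump process. This covers all scalings $q_n=n^{-\gamma}$ with $0<\gamma<1$.
- If $n\ge s^{C\log\log s}$, then at every positive time the training loss diverges and a positive fraction of the neurons has escaped to infinity. This covers, for example, $q_n=e^{\sqrt{\log n}}/n$.
- If the masks are applied only to the gradients, the jump limit holds whatever the relation between $n$ and $s$.

A network of width $n$ therefore needs $\exp(\Theta(\log n/\log\log n))$ active neurons. Section 4 explains this scale and gives a related obstruction in the phases where $s$ stays bounded.

The proof is in Section 5. For the upper bound, the main difficulty is that the gradient is discontinuous. We handle it with a stability estimate averaged over the initialization. For the lower bound, the neurons that start the explosion must be followed inside a system that may already be becoming unstable. We show that the forward pass stays accurate until large neurons are numerous enough to trigger the explosion, however they became large. After that point we use only anti-concentration, which needs no control on the other neurons.

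## 2 Setup

**Two-layer networks.** Let $\sigma(u)=\max(u,\lambda u)$ with $\lambda\in[0,1]$ and $\sigma'(0):=\lambda$, so that ReLU is the case $\lambda=0$. Let $Z\in\mathbb R^{m\times d}$ have nonzero rows $z_1,\dots,z_m$, the inputs, and let $y\in\mathbb R^m$ be the labels. For a neuron $x=(a,b)\in\mathbb R\times\mathbb R^d$ and a measure $\mu$, set

$$\phi(x)=a\,\sigma(Zb)\in\mathbb R^m,\qquad f(\mu)=\int\phi\,d\mu .$$

The gradient step associated with $v\in\mathbb R^m$ is

$$J_v(x)=x-D\phi(x)^\top v=(a-g\cdot b,\ b-ag),\qquad g=Z^\top\mathrm{diag}(\sigma'(Zb))\,v. \tag{1}$$

The initial neurons $\xi^1,\xi^2,\dots$ are i.i.d. with law $\mu_0$, and $r_0=f(\mu_0)-y$.

**Assumption 1 (Data and initialization).**

1. $\sigma(Zb)\ne0$ for all $b\neq0$.
2. $\mu_0$ has a density that is at most $Ce^{-c|x|^2}$ and is positive near the origin.
3. $r_0\cdot\phi(x)\neq0$ for some $x$.

For ReLU, the first condition says that the inputs do not lie in a closed half-space through the origin. For $\lambda>0$ it only says that they span $\mathbb R^d$, which allows a bias coordinate. The second condition allows Gaussian and centered uniform initializations. The third says that $\mu_0$ does not already minimize the squared loss.

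**GD-dropout.** Write $q=q_n$. At step $k\ge0$, each neuron belongs to the active set $A_k$ with probability $q$, independently of everything else. The dynamics of CMY is $X_0^i=\xi^i$ and

$$X^i_{k+1}=\begin{cases}J_{\alpha_nR_k}(X_k^i)&\text{if }i\in A_k,\\ X_k^i&\text{otherwise,}\end{cases}\qquad R_k=\frac1s\sum_{i\in A_k}\phi(X^i_k)-y. \tag{2}$$

The dropout training loss at step $k$ is $\frac12|R_k|^2$. We set $\hat\mu_k=\frac1n\sum_i\delta_{X^i_k}$ and $k_t=\lfloor t/\tau_n\rfloor$.

**Gradient masking (RaM).** This dynamics uses the same initialization and active sets, but replaces $R_k$ by the unmasked residual $f(\hat\mu_k)-y$ of its own iterates.

## 3 Main result: a transition inside the jump phase

### 3.1 The jump process

**Assumption 2 (Jump phase).** As $n\to\infty$, we have $\tau_n\to0$, $\alpha_n\to\alpha\in(0,\infty)$ and $s\to\infty$.

Let $Y_0\sim\mu_0$, and let $T_1<T_2<\cdots$ be the points of an independent Poisson process $(N_t)$ of rate $1/\alpha$. The limit process is constant between these times and satisfies

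$$Y_{T_l}=J_{\alpha r_{T_l}}(Y_{T_l^-}),\qquad r_t=\mathbf E\,\phi(Y_t)-y, \tag{3}$$

where $r$ is required to be continuous. Its law $\rho_t$ solves the equation found by CMY, namely $\partial_t\rho_t=\alpha^{-1}((J_{\alpha r_t})_\#\rho_t-\rho_t)$.

### 3.2 Main result

We write "whp" for "with probability tending to one".

**Theorem 1.** *Let Assumption 1 hold and fix $T>0$. There is $\alpha_0>0$ such that, for every $\alpha\in(0,\alpha_0]$, equation (3) has a unique solution on $[0,T]$ and there is $C_*>0$ for which the following holds under Assumption 2.*

**(I)** *(Jump process limit.) If $n\le s^{(\log\log s)/8}$, then for every $t\le T$,*

$$W_1(\hat\mu_{k_t},\rho_t)\to0\quad\text{and}\quad R_{k_t}\to r_t\quad\text{in probability.}$$

*For RaM, this holds without the condition on $n$.*

**(II)** *(Explosion.) If $n\ge s^{C_*\log\log s}$, then for every $t>0$ there is $c_t>0$ such that, whp,*

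$$\tfrac12|R_{k_t}|^2\ge s^{\log s}\quad\text{and}\quad\hat\mu_{k_t}\big\{|x|\ge s^{(\log s)/3}\big\}\ge c_t .$$

*For ReLU, moreover, $\hat\mu_{k_t}\to e^{-t/\alpha}\mu_0$ vaguely, in probability.*

*Proof.* Well-posedness is Proposition 6, case (I) is Proposition 7, and case (II) is Proposition 11. ∎

We add three remarks.

1. In case (II) the empirical measures are not tight. Replacing $W_1$ by the weak topology does not restore the limit of CMY, and no other probability measure can be the limit.
2. The theorem determines the threshold value of $\log n$ up to a constant factor. We do not determine that factor, and our $C_*$ is large. The result limits the scope of the theory and is not a prediction at practical widths.
3. In case (II), the smallness of $\alpha$ is used only in the deterministic Lemma 12.

## 4 Qualitative properties of the explosion

### 4.1 Informal explanation of the threshold

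An active neuron contributes $\phi(x)/s$ to its own residual. This is the dropout penalty, and it is negligible until $|x|^2$ is of order $s$. Each update multiplies $|x|$ by at most a constant, so reaching that size takes $\Theta(\log s)$ updates. A Poisson clock rings that often with probability $\exp(-\Theta(\log s\log\log s))$. The threshold is the width at which such neurons first appear.

For small $\alpha$, the penalty may hold one such neuron at this size. But when enough similar ones are active in the same step, their outputs add up and they overshoot. The penalty step, which is cubic in $x$, then makes them grow doubly exponentially. Finally, each activation of a very large neuron corrupts the residual of about $s$ others, so the explosion spreads through the network in vanishing time.

### 4.2 The phases with a penalty

In the phase diagram of CMY, the penalty survives when $s$ has a finite limit. This happens in the critical phase ($\alpha>0$) and in the penalized gradient flow phase ($\alpha=0$). With a Gaussian initialization, a short argument excludes any $W_1$ limit in all of the former and part of the latter.

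**Proposition 2.** *Let the first condition of Assumption 1 hold and let $\mu_0$ be a nondegenerate Gaussian. Suppose that $s\to1/\beta\in(0,\infty)$, that $\alpha_n$ is bounded and that $\alpha_n\log n\to\infty$. Then $\int|x|\,d\hat\mu_{k_t}\to\infty$ in probability for every $t>0$.*

*Proof.* We use the function $u$ and Lemma 3(b) of Section 5.1, with $r=-y$. The hypothesis of that lemma holds for $\xi^i$ with probability at least $e^{-C/\alpha_n}=n^{-o(1)}$.

Let $k=k_t$ and $N=\lceil2\log_2\log n\rceil$. The probability that neuron $i$ is active exactly $N$ times before step $k$, and alone each time, is

$$\pi=\binom kN\big(q(1-q)^{n-1}\big)^N(1-q)^{k-N}\ge(ckq/N)^Ne^{-2kq}=n^{-o(1)},$$

since $kq\sim t/\alpha_n$. For two given neurons, the joint probability is at most $\pi^2(1-q)^{-2N}=(1+o(1))\pi^2$. The masks are independent of the initialization, so by Chebyshev's inequality some neuron has both properties whp. It ends with $u\ge2^{2^N}\ge2^{(\log n)^2}$, so its norm divided by $n$ diverges. ∎

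## 5 Proof of Theorem 1

### 5.1 Preliminaries

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$. Let $\mathcal F_k$ be generated by the initialization and $A_0,\dots,A_{k-1}$. With $\zeta=\|Z\|_{\rm op}$, Assumption 1 and (1) give $\kappa>0$ such that

$$\kappa|a||b|\le|\phi(x)|\le\zeta|a||b|,\qquad|J_v(x)|\le(1+\zeta|v|)|x|. \tag{4}$$

If $x'=(a',b')=J_v(x)$ and $\Theta=v\cdot\phi(x)$, then

$$aa'=a^2-\Theta,\qquad b\cdot b'=|b|^2-\Theta. \tag{5}$$

We measure the size of a neuron by $\psi(x)=\min(a^2,|b|^2)$, and set $u(x)=\alpha_n\kappa^2\psi(x)/(4s)$.

**Lemma 3 (Overshoot).** *Let $x'=J_v(x)$ and $\Theta=v\cdot\phi(x)$.*

*(a) If $\Theta>0$ and neither $a^2$ nor $|b|^2$ lies in $(\Theta/2,2\Theta)$, then $\psi(x')\ge\Theta/2$.*

*(b) If $v=\alpha_n(r+\phi(x)/s)$ and $u(x)\ge\max(2,\alpha_n\kappa|r|/2)$, then $u(x')\ge u(x)^2$.*

*Proof.* For positive $A\notin(\Theta/2,2\Theta)$ we have $(A-\Theta)^2/A\ge\Theta/2$, so (a) follows from (5). In (b), $|\phi(x)|\ge\kappa\psi(x)\ge2s|r|$, and hence

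$$\Theta\ge\alpha_n|\phi(x)|^2/(2s)\ge2u(x)\max(a^2,|b|^2).$$

By (a), $\psi(x')\ge u(x)\psi(x)$. ∎

The next lemma collects standard facts on the masks. Part (c) is the antichain argument of Erdős (1945).

**Lemma 4.**

*(a) (Counting.) For events $E_k\in\mathcal F_{k+1}$,*

$$\mathbf P\Big(\sum_k\mathbf P(E_k|\mathcal F_k)\ge M,\ \sum_k1_{E_k}\le M/2\Big)\le e^{-M/8}.$$

*(b) (Resting.) Select distinct neurons at stopping times $t_1\le\dots\le t_M\le\infty$, the $l$-th one $\mathcal F_{t_l}$-measurably. Say that it rests if it is inactive at steps $t_l,\dots,t_l+W-1$, and let $\varpi=(1-q)^W$. The probability that $t_M<\infty$ and fewer than $\varpi M/2$ of them rest is at most $4/(\varpi M)$.*

*(c) (Anti-concentration.) Let $q\le\frac12$, and let at least $M$ of the real numbers $v_i$ satisfy $|v_i|\ge\vartheta$. For every open interval $I$ of length $\vartheta$,*

$$\mathbf P\Big(\sum_{i\in A_k}v_i\in I\Big)\le\min\Big\{1-c\min(Mq,1),\ \frac C{\sqrt{Mq}}\Big\}.$$

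*Proof.* (a) The process $\exp\big(\sum_{l<k}[(1-e^{-1})\mathbf P(E_l|\mathcal F_l)-1_{E_l}]\big)$ is a supermartingale, and $1-e^{-1}-\frac12>\frac18$.

(b) The variables $(1_{\{\text{the }l\text{-th rests}\}}-\varpi)1_{\{t_l<\infty\}}$ have second moment at most $\varpi$. They are orthogonal: given the past at the later of two selections, the two variables depend on the masks of different neurons, and the later one is centered. Apply Chebyshev's inequality.

(c) Take $M'=\lceil M/2\rceil$ of these numbers with a common sign, and condition on the other masks. The subsets that put the sum in $I$ form an antichain. By the LYM inequality (Lubell, 1966), its probability is at most the largest atom of $\mathrm{Bin}(M',q)$. By Fourier inversion, this atom is at most $\frac1{2\pi}\int_{-\pi}^{\pi}e^{-M'q(1-q)(1-\cos\theta)}d\theta$, which gives both bounds. ∎

### 5.2 Case (I): the jump process limit

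Set $T'=T+1$, $M_2=\int|x|^2d\mu_0+(|y|^2+1)T'$ and $B=|y|+\zeta M_2/2$. We take $\alpha\le1$ small enough that

$$\alpha\zeta^2B^2M_2<1,\qquad\alpha\zeta(B+1)\le\tfrac12 .$$

#### 5.2.1 The limit process: stability and well-posedness

For a continuous path $r$ on $[0,T']$ with $|r_t|\le B+1$, let $Y^r$ start at $\xi\sim\mu_0$ and jump by $J_{\alpha r_{T_l}}$ at each time $T_l$.

**Lemma 5 (Averaged stability).** *There is $\omega>0$, independent of $r$, with the following property. For each $\delta>0$ there is a nondecreasing process $\Delta_t$, determined by $\xi$ and the clock, such that $\mathbf E\Delta_t\le\delta e^{\omega t}/8$ on $[0,T']$ and*

$$|x'-Y^r_t|+|\phi(x')-\phi(Y^r_t)|\le\Delta_t$$

*whenever $x'=J_{v_{N_t}}\circ\dots\circ J_{v_1}(\xi)$ with $\zeta|v_l|\le\frac12$ and $|v_l-\alpha r_{T_l}|\le\delta e^{\omega T_l}$.*

*Proof.* Set $\Delta_t=0$ if $N_t=0$. Otherwise let $N=N_t$ and $\delta'=\delta e^{\omega T_N}$. Let $x_l=(a_l,b_l)$ and $x_l'$ be the two orbits after $l$ jumps.

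For each of the at most $2^m$ activation patterns $\sigma'(Zb)$, the map $J_v$ is a symmetric matrix. This matrix is $\zeta$-Lipschitz in $v$, and its spectrum lies in $[\frac12,\frac32]$ when $\zeta|v|\le\frac12$. Thus $|x_l|,|x'_l|\le(3/2)^l|\xi|$. If the patterns of the two orbits agree before index $l$, induction also gives $|x_l-x_l'|\le3^l\zeta\delta'|\xi|$.

Suppose that the patterns first differ at index $l<N$, on input $j$. Then $|z_j\cdot b_l|\le3^l\zeta\delta'|z_j||\xi|$. Given the previous patterns, $z_j\cdot b_l$ is a linear form in $\xi$ of norm at least $2^{-l}|z_j|$. Let $\mathcal W$ be the set of these forms, normalized, over all $l<N$, all $j$ and all pattern sequences. It depends only on the clock and has at most $Nm2^{mN}$ elements. Patterns can therefore differ only on the event

$$\mathcal B=\{|\chi\cdot\xi|\le6^N\zeta\delta'|\xi|\text{ for some }\chi\in\mathcal W\}.$$

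Since $|\phi(x)-\phi(x')|\le\zeta(|x|+|x'|)|x-x'|$, we may take

$$\Delta_t=C^N(1+|\xi|^2)(\delta'+1_{\mathcal B}),$$

which is nondecreasing in $t$.

The density of $\mu_0$ is dominated by a radial Gaussian, and a band $\{|\chi\cdot\theta|\le\vartheta\}$ of the unit sphere has measure at most $C\vartheta$. So the mean of $\Delta_t$ given the clock is at most $C^N\delta'$, for a larger $C$. Given $N_t$, the jump times are distributed as ordered uniform variables on $[0,t]$. Hence

$$\mathbf E\Delta_t\le\delta\,\mathbf E\Big[C^{N_t}\sum_{l\le N_t}e^{\omega T_l}\Big]=\delta\,\frac C\alpha\,e^{(C-1)t/\alpha}\,\frac{e^{\omega t}-1}{\omega}.$$

It remains to take $\omega$ large. ∎

**Proposition 6.** *Equation (3) has a unique solution on every interval $[0,t]\subset[0,T']$, and it satisfies $|r|\le B$.*

*Proof.* For any solution, $m_2(t)=\mathbf E|Y_t|^2$ is finite by (4). By (5), for almost every $t$,

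$$m_2'(t)=-4r_t\cdot(r_t+y)+\alpha\mathbf E|D\phi(Y_t)^\top r_t|^2\le|y|^2+\alpha\zeta^2|r_t|^2m_2(t).$$

As long as $m_2\le M_2$, we have $|r_t|\le B$ and thus $m_2'<|y|^2+1$. Both bounds therefore hold up to time $T'$.

Let $\Gamma(r)_t$ be the projection of $\mathbf E\phi(Y^r_t)-y$ on the ball of radius $B+1$. It is continuous in $t$. By Lemma 5, $\Gamma$ is a contraction on the continuous paths in this ball, for the norm $\sup_te^{-\omega t}|r_t|$. Its fixed point solves (3) until its norm reaches $B+1$, which never happens by the first paragraph. Conversely, every solution is a fixed point. ∎

#### 5.2.2 Proof of the mean-field limit

**Proposition 7.** *The conclusions of Theorem 1(I) hold. If $n\le s^{(\log\log s)/8}$, the dropout and RaM iterates $X$ and $\tilde X$ also satisfy $\max_{k\le k_T}|X^1_k-\tilde X^1_k|\to0$ in probability.*

*Proof.* **Step 1: Coupling.** Let $Y^i$ be independent copies of $Y$ with $Y_0^i=\xi^i$ and clocks $N^i$. Let $h=-\alpha\log(1-q)$, so that $h/\tau_n\to1$. Declare $i\in A_k$ when $N^i$ rings in $(kh,(k+1)h]$. These masks have the right law.

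Fix $\delta\le e^{-\omega T'}$, and let $\Delta^i$ be given by Lemma 5. We claim that, whp,

$$|R_k-r_{kh}|\le\tfrac12\delta e^{\omega kh}\quad\text{whenever }(k+1)h\le T'. \tag{6}$$

**Step 2: Induction.** Suppose that (6) holds before step $k$. By the uniform continuity of $r$, the vectors $\alpha_nR_l$, $l<k$, satisfy the hypotheses of Lemma 5 for large $n$. So, if the clock of neuron $i$ never rings twice in one cell,

$$|X^i_k-Y^i_{kh}|+|\phi(X^i_k)-\phi(Y^i_{kh})|\le\Delta^i_{kh}. \tag{7}$$

For the remaining neurons, the left side is at most $C(1+|\xi^i|^2)(9/4)^{N^i_{T'}}$. The sum of these bounds over the remaining neurons, divided by $n$, tends to zero in mean by dominated convergence.

The processes $\Delta^i$ and $\phi(Y^i)$ are i.i.d. in $i$, with integrable initial value and total variation. The Glivenko–Cantelli argument for monotone processes shows that their averages converge uniformly on $[0,T']$. Thus, on a whp event that does not depend on $k$, the induction hypothesis implies

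$$|f(\hat\mu_k)-y-r_{kh}|\le\tfrac14\delta e^{\omega kh}.$$

This proves (6) for RaM.

**Step 3: The forward noise.** Whp, $\max_i|\xi^i|^2\le C\log n$ and $\max_iN^i_{T'}\le2\log n/\log\log n$. On this event, since $\log(9/4)<1$, the induction hypothesis implies

$$\max_i|\phi(X^i_k)|\le\exp(2\log n/\log\log n)\le s^{1/4}.$$

The last inequality uses $s\le n\le s^{(\log\log s)/8}$. By Bernstein's inequality given $\mathcal F_k$,

$$\mathbf P\Big(\max_i|\phi(X^i_k)|\le s^{1/4},\ |R_k-f(\hat\mu_k)+y|>\delta/4\Big)\le2me^{-c\sqrt s},$$

where $c$ depends on $\delta$. There are $O(n)=e^{o(\sqrt s)}$ steps, so a union bound proves (6) for dropout.

**Step 4: Conclusion.** By (7), whp, $\hat\mu_{k_t}$ is within $\delta e^{\omega T'}$ of $\frac1n\sum_i\delta_{Y^i_{k_th}}$ in $W_1$. Since $k_th\to t$, the latter measure converges to $\rho_t$ in $W_1$, in probability, by the law of large numbers. Also, whp, $\max_{k\le k_T}|X_k^1-\tilde X_k^1|\le2\Delta^1_{T'}$. As $\delta$ is arbitrary, these bounds and (6) give all the claims. ∎

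### 5.3 Case (II): the explosion

Set

$$\ell=\log s\,\log\log s,\qquad H=s^{\log s}.$$

We assume $\log n\ge\ell$, so that $n$ exceeds every fixed power of $s$. Let $\varepsilon\in(0,1)$ and $\alpha_1$ be given by Lemma 12 below, and take $\alpha\le\alpha_1$.

A neuron $x$ is *big* if $|\phi(x)|>\varepsilon s$, and *infected* if $|\phi(x)|\ge H$. A *window of duration* $w\ge q$ is a block of $W=\lceil w/q\rceil$ consecutive steps that starts at a bounded stopping time. Note that $(1-q)^W\ge e^{-4w}$.

#### 5.3.1 The first infected neurons

**Proposition 8.** *There is $C_2\ge1$ such that the following holds if $\log n\ge2C_2\ell$. Whp, at least $e^{-C_2\ell}n$ neurons are infected at a stopping time that is bounded by a deterministic $o(1/q)$.*

The proof uses two lemmas. Call step $k$ *calm* if $\mathbf P(|R_k-r_0|\le\varepsilon\mid\mathcal F_k)\ge\frac34$, and let

$$e_k=\frac1n\sum_i\min\big(|\phi(X^i_k)-\phi(\xi^i)|,\ s\big).$$

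**Lemma 9 (The forward pass is accurate while big neurons are rare).**

*(a) Whp, every step $k$ with $e_k\le\varepsilon/16$ is calm.*

*(b) Let $p\le s^{-2}$, let $\nu$ be the first step with at least $pn$ big neurons, and let $\bar k=o(1/q)$ be deterministic. Then $\max_{k\le\nu\wedge\bar k}e_k\to0$ in probability.*

*Proof.* (a) Let $R^0_k=s^{-1}\sum_{i\in A_k}\phi(\xi^i)-y$. Its law given $\mathcal F_k$ does not depend on $k$. In probability, the mean of this law tends to $r_0$ and its variance tends to zero. So whp $\mathbf P(|R_k^0-r_0|>\varepsilon/2\mid\mathcal F_k)\le\frac18$ for all $k$. By subadditivity, $\mathbf E[\min(|R_k-R^0_k|,1)\mid\mathcal F_k]\le e_k$, and Markov's inequality concludes.

(b) Let $U^i_k=\min(|X^i_k|^2,s)$, let $\bar U_k$ be its average over $i$, and set

$$V_k=\frac1n\sum_{l<k}\sum_{i\in A_l}(U_l^i+U^i_{l+1}).$$

Then $V$ is nondecreasing, $e_k\le CV_k$ and $\bar U_k\le\bar U_0+V_k$. Let $\nu'$ be the first step at which $\bar U_0+V_k>\int|x|^2d\mu_0+1$.

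Take $k<\nu\wedge\nu'$ and a neuron $i$ that is not big, and condition on $\mathcal F_k$ and on $i\in A_k$. Some big neuron is active with probability at most $qpn\le1/s$. If none is, then

$$|R_k|\le|y|+\varepsilon+\frac1s\sum_{j\in A_k\setminus\{i\},\ j\text{ not big}}|\phi(X_k^j)|.$$

The last term has mean and variance at most $C\bar U_k\le C$. By (4) and the bound $U^i_{k+1}\le s$, the conditional mean of $U^i_{k+1}$ is at most $CU^i_k+1$.

The big neurons contribute at most $2qsp\le 2q$ to the mean increment of $V$. Hence $\mathbf E[V_{k+1}-V_k\mid\mathcal F_k]\le Cq$ for $k<\nu\wedge\nu'$, and

$$\mathbf EV_{\nu\wedge\nu'\wedge\bar k}\le Cq\bar k\to0 .$$

Since $\bar U_0\le\int|x|^2d\mu_0+\frac12$ whp, we get $\nu'>\nu\wedge\bar k$ whp, and the claim follows. ∎

**Lemma 10 (Prescribing one update).** *Fix an integer $K\ge1$. Let $\pi\le s^{-2}$ and $w\in[s^{-2},1]$ satisfy $w\pi^K\ge n^{-1/2}$. Consider a window of duration $w$ starting at $k_0$, and an $\mathcal F_{k_0}$-measurable set $S$ of $\lceil\pi n\rceil$ neurons. Call $i\in S$ promoted if it is active exactly once in the window, at a step $k$ with*

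$$|A_k\cap S|=K,\qquad\Big|R_k-\frac1s\sum_{j\in A_k\cap S}\phi(X^j_{k_0})-r_0\Big|\le\varepsilon. \tag{8}$$

*There is $c_K\in(0,1]$ such that, outside an event of probability $O(n^{-1/2})$, either some step of the window is not calm or at least $c_Kw\pi^Kn$ neurons are promoted.*

*Proof.* By Lemma 4(b), we may assume that $c\pi n$ members of $S$ rest during the whole window. Let $R^S_k=s^{-1}\sum_{i\in A_k\setminus S}\phi(X_k^i)-y$. Call step $k$ a success if $|R^S_k-r_0|\le\varepsilon$ and $A_k\cap S$ consists of $K$ neurons not yet active in the window. A success satisfies (8).

Given $\mathcal F_k$, the vector $R_k^S$ is independent of $A_k\cap S$. It differs from $R_k$ with probability at most $q|S|\le2/s$. So a calm step at which $c\pi n$ members of $S$ have not yet been active is a success with conditional probability at least

$$\frac12\binom{\lceil c\pi n\rceil}{K}q^K(1-q)^{|S|}\ge c'(\pi s)^K .$$

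The window has at least $wn/s$ steps, so Lemma 4(a) gives at least $cw\pi^Kn$ successes. After each success, select one member of $A_k\cap S$. The selected neurons are distinct. By Lemma 4(b), a constant fraction of them rests for the next $W$ steps, and these are promoted. All the counts involved are at least $c\sqrt n$, which gives the stated probability. ∎

*Proof of Proposition 8.* We apply Lemma 10 to $O(\log s)$ windows, discarding neurons at each stage so that $S$ has the required size. Every value of $w\pi^K$ below is at least $e^{-C_2\ell}$, for a constant $C_2$ that depends only on $Z,y,\lambda,\mu_0$ and $\alpha$. The lemma therefore applies when $\log n\ge2C_2\ell$, and whp none of its exceptional events occurs.

**Step 1: Growth.** Let $\mathcal C$ be the open cone of Lemma 12. For some $c_0>0$, whp, at least $s^{-2}n$ neurons start in $\mathcal C\cap\{|x|\ge c_0\}$. By that lemma there is $N=O(\log s)$ such that any $N$ updates with $|v-\alpha r_0|\le3\alpha\varepsilon$ make such a neuron big.

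Run $N$ consecutive windows with $K=1$ and $w=(\log s)^{-2}$, keeping only the promoted neurons each time. They end at a step $\bar k=O(1/(q\log s))$. Set

$$p=\frac{s^{-2}(c_1w)^N}{N+1}\ge e^{-C\ell},$$

and define $\nu$ as in Lemma 9.

Suppose that $\nu>\bar k$. Outside an event of vanishing probability, all these steps are then calm, so $(N+1)pn$ neurons are promoted $N$ times. If such a neuron is not big when it is updated, (8) gives $|R_k-r_0|\le2\varepsilon$, and thus $|\alpha_nR_k-\alpha r_0|\le3\alpha\varepsilon$. Each of these neurons is therefore big at one of the $N+1$ window boundaries. At some boundary there are then $pn$ big neurons, which contradicts $\nu>\bar k$. We conclude that $\nu\le\bar k$ whp, and that $e_{\nu\wedge\bar k}\to0$ in probability.

From step $\nu\wedge\bar k$ on, we use $N'+1$ windows of duration $s^{-2}$, where $N'=\lceil3\log_2\log s\rceil$. Since $|e_{k+1}-e_k|\le s|A_k|/n$, the total variation of $e$ over these windows has mean at most $2(N'+1)/s\to0$. So, whp, all their steps are calm.

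**Step 2: Collision.** If half of the big neurons at step $\nu$ are infected, we are done. Otherwise, partition $\{v\in\mathbb R^m:\varepsilon s<|v|<H\}$ into $O(\log H)$ cells, such that $|v-v'|\le|v|/4$ for all $v,v'$ in the same cell.

Let $K_0\ge8(|r_0|+1)/\varepsilon$ be a constant integer, and set $\Theta_K(x)=\alpha K|\phi(x)|^2/s$. The intervals $(\Theta_K/4,4\Theta_K)$ are disjoint for $K\in\{K_0,16K_0,256K_0\}$. Hence each big neuron has such a value of $K$ for which the interval contains neither $a^2$ nor $|b|^2$. By the pigeonhole principle, a set $S$ of at least $cpn/(\log s)^2$ big neurons shares both the cell of $\phi(x)$ and the value of $K$.

Apply Lemma 10 with this $S$ and this $K$. For a promoted neuron $x$, each of the $K$ active members $x^j$ of $S$ satisfies $\phi(x^j)\cdot\phi(x)\in[\frac34,\frac54]\,|\phi(x)|^2$. By (8), the rest of $R_k\cdot\phi(x)$ has absolute value at most

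$$(|r_0|+1)|\phi(x)|\le K|\phi(x)|^2/(8s).$$

So $\Theta=\alpha_nR_k\cdot\phi(x)$ lies in $[\Theta_K/2,2\Theta_K]$, and Lemma 3(a) gives

$$\psi(x')\ge\Theta_K/4\ge\alpha K_0\varepsilon^2s/4 .$$

We fix $K_0$ large enough that this implies $u(x')\ge\max(2,\alpha_n\kappa(|r_0|+1)/2)$.

**Step 3: Self-amplification.** Apply Lemma 10 with $K=1$ in each of the $N'$ remaining windows. By (8) and Lemma 3(b), each promotion at least squares $u$. The neurons promoted every time end with $u\ge2^{2^{N'}}\ge2^{(\log s)^3}$, so they are infected. Their fraction is at least

$$(cs^{-2})^{N'+1}\big(cp/(\log s)^2\big)^{256K_0}\ge e^{-C_2\ell}.\qquad∎$$

#### 5.3.2 The epidemic

**Proposition 11.** *The conclusions of Theorem 1(II) hold with $C_*=2C_2$.*

*Proof.* Fix $t>0$. From now on, constants may depend on $t$. Call a neuron *$j$-large* if the $j$-th coordinate of $\phi(x)$ has absolute value at least $\sqrt H$.

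Let $\mathcal O$ be the finite family of Lemma 13. The *reserve* at step $k$ is the set of neurons that lie in a member of $\mathcal O$ and have never been active. By the law of large numbers, whp each member of $\mathcal O$ contains $cn$ reserve neurons at step $k_t$, and hence at all earlier steps. We discard the event that this fails.

**Step 1: One window.** Consider a window of duration $w\ge s^{-1/2}$ that ends by step $k_t$. Suppose that it starts with at least $\pi n$ infected neurons, where $n^{-1/2}\le\pi\le1/s$. We claim that, outside an event of probability $O(n^{-1/4})$, the following holds at its end:

$$\text{for each }j,\text{ at least }csw\pi n\text{ neurons are both infected and }j\text{-large.} \tag{9}$$

By Lemma 4(b), at least $c\pi n$ infected neurons rest throughout the window. Consider a step $k$ with that many infected neurons and with $cn$ reserve neurons in each member of $\mathcal O$, and condition on $\mathcal F_k$. Let $v$ be the sum of $\phi(X^i_k)/s$ over the active neurons outside the reserve.

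Infected neurons are outside the reserve, because the members of $\mathcal O$ are bounded. For some coordinate $j$, a fraction at least $1/m$ of them satisfies $|\phi_j|\ge H/\sqrt m$. So Lemma 4(c) gives $|v|\ge2H/s^2$ with probability at least $c\pi s$.

Independently of $v$, with probability at least $\frac12$, at most $2s$ reserve neurons are active and each member of $\mathcal O$ contains at least $cs$ of them. When both events occur, $|R_k-v|\le C$ and $v$ lies in the span of the range of $\phi$. By Lemma 13, for each $j$, this step makes at least $cs$ reserve neurons infected and $j$-large.

By Lemma 4(a), there are at least $cw\pi n\ge cn^{1/4}$ such steps. The neurons they produce are distinct, and a constant fraction of them rests until the end of the window by Lemma 4(b). This proves (9).

**Step 2: Escape of mass.** Start from Proposition 8 and run windows of duration $s^{-1/2}$. By (9), each one replaces $\pi$ by at least $\min(s^{1/3}\pi,1/s)$. After $O(\log\log s)$ windows we reach $\pi=1/s$. One more window gives, for each $j$, at least $cn/\sqrt s$ neurons that are infected and $j$-large. All this ends before a deterministic step $k'=o(1/q)$. By Lemma 4(b), a constant fraction of these neurons rests until step $k_t$. So, whp, at every step $k\in[k',k_t]$,

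$$\text{for each }j,\text{ at least }ns^{-2/3}\text{ neurons are }j\text{-large.} \tag{10}$$

A further window, with $\pi=1/s$ and $w=t/(2\alpha)$, produces $cn$ infected neurons, and a constant fraction of them rests until step $k_t$. By (4), they satisfy $|x|\ge H^{1/3}$. Lemma 4(c) at step $k_t$ then gives $|R_{k_t}+y|\ge2H/s^2$ whp, so $\frac12|R_{k_t}|^2\ge H$.

**Step 3: The limit for ReLU.** Let $\lambda=0$. Consider a step $k$ at which (10) holds and neuron $1$ is at $x=(a,b)$ with $\psi(x)>0$. Condition on $\mathcal F_k$ and on $1\in A_k$.

By (4), there is $j$ with $|\phi_j(x)|\ge c|a||b|$. Since $\sigma\ge0$, every $j$-large neuron $\bar x$ satisfies

$$|\phi(\bar x)\cdot\phi(x)|\ge|\phi_j(\bar x)||\phi_j(x)|\ge c|a||b|\sqrt H .$$

Apply Lemma 4(c) to $\Theta=\alpha_nR_k\cdot\phi(x)$. With probability $1-O(s^{-1/6})$, it is at distance at least $c|a||b|\sqrt H/s$ from both $a^2$ and $|b|^2$. In that case, (5) gives

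$$\psi(x')\ge cHs^{-2}\psi(x)\ge\sqrt H\,\psi(x).$$

Neuron $1$ is active before step $k'$ with probability $o(1)$, and its mean number of activations before step $k_t$ is bounded. Hence, whp, either it has never been active or $\psi(X^1_{k_t})\ge\sqrt H\,\psi(\xi^1)$, where $\psi(\xi^1)>0$ almost surely.

By exchangeability, the fraction of neurons that have been active and lie in a given compact set tends to zero in mean. The neurons that have never been active contribute $e^{-t/\alpha}\mu_0$ in the limit, since $(1-q)^{k_t}\to e^{-t/\alpha}$. ∎

#### 5.3.3 Auxiliary lemmas

The first lemma adapts the usual stability argument for subgradient methods, which combines a chain rule with a Sard property (Davis et al., 2020; Josz and Lai, 2023). The finiteness of the critical directions of a ReLU neuron goes back to Maennel, Bousquet and Gelly (2018).

**Lemma 12 (Robust growth).** *There are $\varepsilon\in(0,1)$, $\alpha_1>0$, $\gamma>0$ and a nonempty open cone $\mathcal C$ with the following property. Let $\alpha\le\alpha_1$, $L=\lceil1/\alpha\rceil$ and $x_0\in\mathcal C$. If $x_{l+1}=J_{v_l}(x_l)$ with $|v_l-\alpha r_0|\le3\alpha\varepsilon$ for all $l<jL$, then*

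$$|r_0|\,|\phi(x_{jL})|\ge\gamma e^{\gamma j}|x_0|^2 .$$

*Proof.* Let $G(x)=-r_0\cdot\phi(x)$ and $Q(x)=G(x)/|x|^2$. The function $G$ is odd in $a$ and not identically zero, so $\max Q>0$.

Let $F(x)$ be the set of vectors $-(g\cdot b,ag)$ with $g=Z^\top Dr_0$. Here $D$ is diagonal, with $D_{jj}=\sigma'(z_j\cdot b)$ if $z_j\cdot b\ne0$, and $D_{jj}\in[\lambda,1]$ otherwise. The map $F$ has a closed graph, convex compact values and linear growth.

Consider a nonzero absolutely continuous solution of $\dot x\in F(x)$. At almost every time, $z_j\cdot b=0$ implies $z_j\cdot\dot b=0$. So the chain rule holds with every admissible $D$, and $\dot G=|\dot x|^2$. Also $x\cdot\dot x=2G$. Therefore

$$\frac d{dt}|x|^2=4Q|x|^2,\qquad\dot Q=\frac{|x|^2|\dot x|^2-(x\cdot\dot x)^2}{|x|^4}\ge0 .$$

Suppose that $Q$ equals a constant $\gamma>0$ on $[0,1]$. Then $2\gamma x\in F(x)$ at some point with $a\neq0$, that is, $2\gamma a=-g\cdot b$ and $2\gamma b=-ag$. Let $\Pi$ be the projection on the orthogonal complement of $\{z_j:z_j\cdot b=0\}$. Since $\Pi b=b$, these equations give $2\gamma=|\Pi g|$. The vector $\Pi g$ depends only on the signs of $Zb$, so only finitely many values of $\gamma$ can occur.

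Fix $\gamma\in(0,\max Q)$ outside this finite set, and let $\mathcal C=\{Q>\gamma\}$. Every solution with $Q(x(0))\ge\gamma$ then satisfies $Q(x(1))>\gamma$ and $|x(1)|^2\ge e^{4\gamma}|x(0)|^2$.

We claim that, for $\alpha$ and $\varepsilon$ small enough, $Q(x_0)\ge\gamma$ implies $Q(x_L)\ge\gamma$ and $|x_L|^2\ge e^\gamma|x_0|^2$. Otherwise, take counterexamples with $\alpha,\varepsilon\to0$, normalized by homogeneity so that $|x_0|=1$. Their affine interpolations with time step $\alpha$ are uniformly bounded and Lipschitz. A subsequence converges uniformly, and its limit solves $\dot x\in F(x)$, because uniform limits of approximate solutions of such an inclusion are solutions (Filippov, 1988, §7). This contradicts the previous paragraph.

Iterating the claim gives $G(x_{jL})\ge\gamma e^{\gamma j}|x_0|^2$, which proves the lemma. ∎

**Lemma 13 (Transmission).** *Let $\mathcal E$ be the span of the range of $\phi$. There is a finite family $\mathcal O$ of bounded sets of positive $\mu_0$-measure such that the following holds for large $n$. If the projection of $R$ on $\mathcal E$ has norm at least $H/s^2$, then for each $j$ there is $O\in\mathcal O$ such that all points of $J_{\alpha_nR}(O)$ are infected and $j$-large.*

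*Proof.* For a unit vector $v\in\mathcal E$, the piecewise linear function $h_v(b)=v\cdot\sigma(Zb)$ is not identically zero. For each $j$, there is a point $b$ outside all the hyperplanes $z_i^\perp$ such that

$$h_v(b)\ne0\qquad\text{and}\qquad\big(z_j\cdot b>0\ \text{ or }\ z_j\cdot\nabla h_v(b)\neq0\big). \tag{11}$$

To find it, start outside the hyperplanes at a point where $h_v\ne0$, and move in the direction $z_j$. If $h_v$ is constant on this half-line, go far along it. Otherwise, stop just after $h_v$ ceases to be constant.

By homogeneity, we may take $b$ as small as we like. The inequalities (11) persist, with a positive margin, for $v$ in a neighborhood and $b$ in a small ball $U$ that avoids the hyperplanes. For each $j$, finitely many of these neighborhoods cover the unit sphere of $\mathcal E$. Let $\mathcal O$ consist of the corresponding sets $(a_0,2a_0)\times U$ and $(-2a_0,-a_0)\times U$, with $a_0>0$ small. They have positive measure by Assumption 1.

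Now let the projection of $R$ be $\varrho v$, with $|v|=1$ and $\varrho\ge H/s^2$. Take the ball $U$ associated with $v$ and $j$. On it, $\nabla h_v$ is constant and $J_{\alpha_nR}$ is given by

$$a'=a-\alpha_n\varrho\,h_v(b),\qquad b'=b-\alpha_n\varrho\,a\nabla h_v(b).$$

Since $|b\cdot\nabla h_v(b)|=|h_v(b)|\ge c$, we get $|a'|,|b'|\ge c\varrho$. By (4), $|\phi(x')|\ge c\varrho^2\ge H$. Finally, choose the sign of $a$ so that $a\,z_j\cdot\nabla h_v\le0$. Either alternative in (11) then gives $z_j\cdot b'\ge c$, and so $|\phi_j(x')|\ge c\varrho\ge\sqrt H$. ∎
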